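\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\veps}{\varepsilon}
\newcommand{\calU}{\mathcal U}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\W}{\mathrm W}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\SWIT}{\mathrm{SWIT}}
\newcommand{\up}{\overline{\alpha}}
\newcommand{\low}{\underline{\alpha}}

\title{Wasserstein Identity Testing with Chosen Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing identity to a known distribution in Wasserstein distance takes about $\veps^{-d/2}$ samples in dimension $d\ge4$ (Deng, Li and Wu, 2017). In generative modelling, however, the unknown distribution is the image of a uniform seed in $[0,1]^m$ under a Lipschitz map, and the tester can choose the seeds. We ask how far this freedom lowers the cost.

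For $d\ge 8$ we prove bounds that match up to constant factors. Testing uniformity on $[0,1]^d$ takes $\Theta(\veps^{-\frac d2\cdot\frac{m-d}{m}})$ evaluations of the map when $m>2d$. The hardest target on $[0,1]^d$ takes $\Theta(\veps^{-\frac d2\cdot\frac{m}{m+d}})$ evaluations when $m>d$. Both thresholds are sharp: for $d<m<2d$, respectively $m<d$, the formulas are too small by a polynomial factor. The upper bounds extend to doubling metric spaces, and an example shows that without doubling there may be no polynomial saving.
\end{abstract}

\noindent\textbf{Keywords:} Identity Testing, Uniformity Testing, Wasserstein Distance, Generative Models, Query Complexity.

\section{Introduction}

A property tester decides whether an object has a property or is far from having it, while inspecting little of the object \citep{GGR}. For a probability distribution, inspection usually means drawing independent samples. The basic problem is identity testing, in which an unknown distribution $q$ is compared with a known target $p$. On $n$ points and in $L_1$-distance it takes $\Theta(\sqrt n/\veps^2)$ samples \citep{Pan,VV}.

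\citet{DLW} posed identity testing in Wasserstein distance on a general metric space. If the well separated $r$-nets of the space have $O(r^{-d})$ points, their tester uses $\tilde O(\veps^{-\max\{2,d/2\}})$ samples, and they showed that this is nearly optimal for the uniform distribution on $[0,1]^d$. \citet{LKP} recently removed the logarithmic factors from the worst-case bound on the hypercube for $d\neq4$. So the exponent $d/2$ cannot be lowered with samples alone.

One motivation given by Deng, Li and Wu is the use of Wasserstein distance for generative models \citep{ACB}. There the unknown distribution is the law of $G(z)$, where $z$ is a random seed and $G$ is a Lipschitz map such as a neural network. Whoever can run the model can also run it on seeds of their own choice. This paper determines how much their bound improves with that extra power.

\begin{definition}[Wasserstein Distance]
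For distributions $p,q$ on a compact metric space $(X,\dist)$, let $\W(p,q)$ be the least value of $\E\,\dist(x,y)$ over all random pairs $(x,y)$ with $x\sim p$ and $y\sim q$. Equivalently, $\W(p,q)=\sup\int f\,d(p-q)$ over all $1$-Lipschitz $f:X\to\mathbb R$.
\end{definition}

\begin{definition}[Wasserstein Identity Testing with Chosen Seeds, $\SWIT$]
Fix a seed dimension $m$ and a constant $L>1$. A \emph{generator} is an $L$-Lipschitz map $G:[0,1]^m\to X$. Let $q=q_G$ be the law of $G(z)$ for uniform $z$. A tester for $\SWIT(p,\veps)$ knows $X,p,m,L,\veps$ and evaluates an unknown generator at adaptively chosen seeds. It must
\begin{itemize}
\item accept with probability at least $2/3$ if $q_G=p$;
\item reject with probability at least $2/3$ if $\W(p,q_G)\ge\veps$.
\end{itemize}
Its cost is the largest number of evaluations (queries) that it makes.
\end{definition}

\begin{remark}
All cubes carry the $L_\infty$ metric, and $\calU$ is the uniform distribution. Query answers are exact. Only queries are counted, and not running time.
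\end{remark}

\paragraph{Seeds versus Samples}
The sample bound $\veps^{-d/2}$ is a birthday bound: the tester waits for two samples to land within $\veps$ of each other. With chosen seeds it can aim at one window of side $\rho$ in $[0,1]^d$, where a collision should cost only $(\rho/\veps)^{d/2}$ queries. But the window cannot be too small. If $q=\calU$, its preimage occupies about $\rho^{-(m-d)}$ seed cubes of side $\rho$, and a Lipschitz map may send each of them to an arbitrary place in the window. When $\rho^{-(m-d)}=(\rho/\veps)^d$, the generator has room to hide a random permutation. This balance suggests the exponent $\frac d2\cdot\frac{m-d}m$.

\paragraph{The Splitting Method}
The difficulty is that independent samples from a small window are not available. We produce dependent ones by multilevel splitting \citep{KH}: seeds whose images approach the window are duplicated and perturbed, and the others are dropped. Two seeds with a recent common ancestor may collide for that reason alone, so we count only collisions between two independent runs. The main estimate says that a seed cube needs only about $2^{m/2}$ offspring among its $2^m$ subcubes. A fraction $2^{-d}$ of the offspring survives when $q=\calU$. The population therefore grows exactly when $m>2d$, and a lower bound shows that this threshold belongs to the problem itself.

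\subsection{Main Contributions}

One parameter lets us treat the uniform target and the worst target together.

\begin{definition}[Regularity]\label{def:reg}
Let $(X,\dist)$ be compact with diameter at most $1$, and let $p$ be a distribution on $X$. We call $(X,\dist,p)$ \emph{$(d,a)$-regular} with constant $C_0$ if
\begin{itemize}
\item[(i)] for $0<r\le R$, a ball of radius $R$ contains at most $C_0(R/r)^d$ points with pairwise distances greater than $r$;
\item[(ii)] $p(B(x,r))\le C_0r^a$ for all $x\in X$ and $r>0$.
\end{itemize}
\end{definition}

With $C_0=3^d$, every distribution on $[0,1]^d$ is $(d,0)$-regular, and $\calU$ is $(d,d)$-regular. Throughout, $d\ge1$, $0\le a\le d$ and $m>a$ are integers. Implicit constants depend only on $m,d,L,C_0$, and $\tilde O$ hides powers of $\log(1/\veps)$. We put
\[
k=m-a,\qquad D=\frac{dk}{d+k}.
\]
Our main result says that chosen seeds replace the dimension $d$ by the smaller number $D$.

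\begin{theorem}\label{thm:main}
Suppose $k\ge d$. For every $(d,a)$-regular $(X,\dist,p)$, the problem $\SWIT(p,\veps)$ can be solved with $\tilde O(\veps^{-\max\{2,D/2\}})$ queries, and with $O(\veps^{-D/2})$ queries if $k>d$ and $D>4$.

Conversely, for every small $\veps$ there is a $(d,a)$-regular $p$ on $[0,1]^d$, with $C_0=3^d$, for which every tester needs $\Omega(\veps^{-D/2})$ queries. If $a=d$, one can take $p=\calU$.
\end{theorem}

For example, let $d=12$ and $m=36$. Samples cost about $\veps^{-6}$. With chosen seeds the worst target costs $\Theta(\veps^{-4.5})$ and the uniform target costs $\Theta(\veps^{-4})$. So the uniform distribution, which is essentially the hardest target for samples, becomes polynomially easier than the hardest one (Corollary~\ref{cor:cube}).

The next theorem shows that the hypothesis $k\ge d$ cannot be weakened.

\begin{theorem}\label{thm:small}
Suppose $k<d$. The lower bound in Theorem~\ref{thm:main} improves to $\Omega(\veps^{-\low}/\log(1/\veps))$, where
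\[
\low=\frac{2d^2k}{4d^2+3dk+k^2}>\frac D2 .
\]
For every $(d,a)$-regular $(X,\dist,p)$, $\tilde O(\veps^{-\max\{2,\,dk/(d+3k)\}})$ queries suffice.
\end{theorem}

The two upper bounds save a polynomial factor over $\veps^{-d/2}$ for every $d\ge5$ and every $m>a$. They do not match the lower bounds when $k<d$ or $D<4$, and we leave the exact exponent open in those cases.

\paragraph{Why Doubling?}
Condition (i) is a doubling condition on the metric. It follows from the doubling condition $p(B(x,2r))\le2^dp(B(x,r))$ of Deng, Li and Wu by the usual volume argument. Their worst-case bound needs only the sizes of the nets. For spaces of which only these sizes are known, chosen seeds do not improve their exponent.

\begin{theorem}\label{thm:star}
Let $2\le d\le m$. There is a compact metric space whose well separated $r$-nets have $O(r^{-d})$ points, such that for every small $\veps$ some target $p$ requires $\Omega(\veps^{-d/2})$ queries.
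\end{theorem}

\subsection{Other Related Work}

Testing in Wasserstein distance through $L_1$-tests at several scales goes back to \citet{DNNR}. We use the net-based version of \citet{DLW}. Dividing the budget unevenly among the scales to avoid logarithms is also done by \citet{LKP}. Our statistic is a split-sample form of the $\chi^2$-type statistics of \citet{VV} and \citet{ADK}, and we choose windows by Levin's work investment strategy \citep{Gol}. The lower bounds start from the birthday argument of \citet{GR} and handle adaptivity by comparing transcript probabilities, as in \citet{Pat}.

Other access models have been studied in $L_1$-distance. Conditional sampling \citep{CFGM,CRS} supplies independent samples from any window at unit cost, whereas our tester pays to find the window's preimage. Access to the code of a sampler helps quantum testers \citep{CKO}. \citet{CLLM} give cryptographic evidence that a generator can fool efficient discriminators while being far from its target in Wasserstein distance.

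Chosen points are classically used to integrate a Lipschitz function faster than plain Monte Carlo \citep{Bak}. \citet{BCGM} prune dyadic cubes by the Lipschitz bound, as we do, to estimate the probability of a single rare event. We know of no earlier query bounds for identity testing of Lipschitz generators beyond those that follow from sampling.

\section{Preliminary}

Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. A \emph{cube of level $i$} is a dyadic subcube of $[0,1]^m$ of side $2^{-i}$, and $\lambda$ is Lebesgue measure.

A \emph{well separated $r$-net} of $X$ is a maximal set with pairwise distances greater than $r$. Put $J=\lceil\log(4/\veps)\rceil$. For $0\le i\le J$ let $N_i$ be a well separated $2^{-i}$-net, so that $N_0$ is a single point. Let $\pi_J(x)$ be the point of $N_J$ nearest to $x$, and let $\pi_i(x)$ be the point of $N_i$ nearest to $\pi_{i+1}(x)$, with ties broken in a fixed order. The nonempty fibres of $\pi_i$ form a partition $\calP_i$ of $X$ into \emph{cells}. These partitions are nested, and $\dist(x,\pi_i(x))\le2^{1-i}$. Hence Definition~\ref{def:reg}(i) gives
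\begin{equation}\label{eq:count}
\text{a ball of radius $R\ge2^{-j}$ meets $O((R2^j)^d)$ cells of $\calP_j$.}
\end{equation}
The next lemma is the multiscale decomposition of \citet{DLW}, in the form that we need.

\begin{lemma}\label{lem:chain}
Put $\Delta_j=\sum_{Q\in\calP_j}(p(Q)-q(Q))_+$ and $\delta_u=2^{-u}/(4(u+1)^2)$. If $\W(p,q)\ge\veps$, then $\Delta_{J-u}\ge\delta_u$ for some $0\le u<J$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $f$ be $1$-Lipschitz. Then $|f-f\circ\pi_J|\le2^{-J}$, and $f\circ\pi_0$ is constant. The function $f\circ\pi_j-f\circ\pi_{j-1}$ is constant on the cells of $\calP_j$ and at most $2^{1-j}$ in absolute value. Therefore $\W(p,q)\le2^{1-J}+4\sum_{j=1}^J2^{-j}\Delta_j$. Since $\veps\ge4\cdot2^{-J}$, we get $\sum_u2^u\Delta_{J-u}\ge1/2>\sum_u2^u\delta_u$.
\end{proof}

\section{Wasserstein Identity Testing with Chosen Seeds}

We prove Theorems~\ref{thm:main} and~\ref{thm:small} together, first the upper bounds and then the lower bounds. Theorem~\ref{thm:star} comes last.

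\subsection{The Upper Bound}

Put $\up=D/2$ if $k\ge d$, and $\up=dk/(d+3k)$ if $k<d$. To examine a scale $1\le j\le J$, we use two coarser levels $i_0\le\ell\le j$:
\begin{equation}\label{eq:levels}
(i_0,\ell)=
\begin{cases}
\big(0,\ \lceil\frac{dj}{d+k}\rceil\big)&\text{if }k\ge d,\\[3pt]
\big(\lceil\frac{dj}{d+3k}\rceil,\ \lceil\frac{(d+k)j}{d+3k}\rceil\big)&\text{if }k<d.
\end{cases}
\end{equation}
A \emph{window} is a cell $V\in\calP_\ell$ with $P:=p(V)>0$. Let $\calQ$ be the set of cells $Q\in\calP_j$ with $Q\subset V$ and $p(Q)>0$. By \eqref{eq:count}, $M:=|\calQ|=O(2^{d(j-\ell)})$. We write $p_Q,q_Q$ for the masses of these cells and regard $p,q$ as vectors indexed by $\calQ$. The \emph{deficit} of the window is
\[
\eta(V)=\frac1P\sum_{Q\in\calQ}(p_Q-q_Q)_+\in[0,1].
\]
If $V$ is drawn with probability $p(V)$, then $\E\,\eta(V)=\Delta_j$.

Fix a window and an accuracy $\eta\in(0,1]$. Let $c=10^{-4}$, and for $i_0\le i\le\ell$ put
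\[
\omega_i=(1+\min\{i-i_0,\ell-i\})^2,\qquad n_i^*=\frac{4\omega_i2^{mi/2}}{c\eta^2\sqrt P}.
\]
Let $n_i$ be the least power of two that is at least $\max\{2^{mi_0},n^*_{i_0},\dots,n^*_i\}$. For $i=\ell$ we require also $n_\ell\ge\sqrt M/(c\eta^2P)$. The $n_i$ are nondecreasing, and since $\sum_i1/\omega_i\le4$,
\begin{equation}\label{eq:sizes}
\frac{\sqrt M}{n_\ell}\le c\eta^2P,\qquad\sum_{i=i_0}^{\ell}\frac{2^{mi/2}}{n_i}\le c\eta^2\sqrt P .
\end{equation}

\begin{definition}[Window Test]
Build a random forest with $n_i$ nodes at level $i$, for $i_0\le i\le\ell$, each carrying a cube of level $i$.
\begin{itemize}
\item Every cube of level $i_0$ is carried by $n_{i_0}2^{-mi_0}$ roots.
\item A node at level $i<\ell$ has $n_{i+1}/n_i$ children. Each child independently takes a uniformly random one of the $2^m$ subcubes of its parent's cube.
\item Each node at level $\ell$ (a leaf) draws a uniform seed $z$ from its cube.
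\end{itemize}
For $Q\in\calQ$, let $\hat q_Q$ be the fraction of leaves with $G(z)\in Q$. Let $\hat q'$ be an independent copy of $\hat q$. The \emph{window test} $(j,V,\eta)$ rejects if
\[
Z:=\sum_{Q\in\calQ}\frac{(\hat q_Q-p_Q)(\hat q'_Q-p_Q)}{p_Q}\ \ge\ \frac{\eta^2P}2 .
\]
\end{definition}

The forest is large, but Lemma~\ref{lem:cost} will show that only a small part of it needs to be queried. In Algorithm~\ref{alg}, $C$ is a large absolute constant.

\begin{algorithm}[h]
\caption{$\SWIT$ over a Regular Metric Space}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The space $X$, the target $p$, the parameters $m,L,\veps$, and query access to $G$.
\FOR{$u=0,\dots,J-1$}
\STATE Set $j=J-u$ and $R_u=\lceil\log(2/\delta_u)\rceil$. Choose $i_0,\ell$ by \eqref{eq:levels}.
\FOR{$g=1,\dots,R_u$}
\STATE Draw $\lceil12R_u2^{-g}/\delta_u\rceil$ independent windows $V\in\calP_\ell$ with probabilities $p(V)$.
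\STATE For each of them, run the window test $(j,V,2^{-g})$ independently $C(u+1)$ times and take a majority vote.
\ENDFOR
\ENDFOR
\RETURN Reject if some vote rejects, and accept otherwise.
\end{algorithmic}
\end{algorithm}

For a positive vector $w$, write $\|A\|_w^2=\sum_{Q,Q'}A_{QQ'}^2/(w_Qw_{Q'})$. This is the squared Frobenius norm after a diagonal rescaling, so $0\preceq A\preceq B$ implies $\|A\|_w\le\|B\|_w$. The following lemma controls the dependence between the leaves.

\begin{lemma}\label{lem:cov}
We have $\E\hat q=q$. If $w$ is positive and $q\le4w$, then the covariance matrix $\Sigma$ of $\hat q$ satisfies
\[
\|\Sigma\|_w\le4c\eta^2\Big(P+\sqrt{P\textstyle\sum_{Q\in\calQ}q_Q}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Given the cube of a node, the seed of any leaf below it is uniform in that cube. A cube of level $i$ is carried by $n_i2^{-mi}$ nodes in expectation. These two facts give $\E\hat q=q$.

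For a cube $v$, let $\mu_v$ be the vector with entries $\lambda(v\cap G^{-1}(Q))$. Put $A_i=\sum_v\mu_v\mu_v^\top$, where the sum is over the cubes of level $i$. The vector $\hat q$ is a sum of independent contributions $Y$, one from each root, so $\Sigma\preceq\sum\E\,YY^\top$. Expand this sum over ordered pairs of leaves with the same root.

The pairs of equal leaves contribute $\mathrm{diag}(q)/n_\ell$. A node at level $i<\ell$ is the lowest common ancestor of at most $(n_\ell/n_i)^2$ ordered pairs. Given that it carries $v$, the two seeds of such a pair are independent and uniform in $v$, so the pair contributes $n_\ell^{-2}2^{2mi}\mu_v\mu_v^\top$. Summing over the nodes, we obtain
\[
\Sigma\preceq\frac{\mathrm{diag}(q)}{n_\ell}+\sum_{i=i_0}^{\ell-1}\frac{2^{mi}}{n_i}A_i .
\]

Clearly $\|\mathrm{diag}(q)\|_w\le4\sqrt M$. The $\mu_v$ of level $i$ are nonnegative and sum to $q$, so $0\le(A_i)_{QQ'}\le q_Qq_{Q'}\le16w_Qw_{Q'}$. Also $\|\mu_v\|_1\le2^{-mi}$. Thus
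\[
\|A_i\|_w^2\le16\sum_{Q,Q'}(A_i)_{QQ'}=16\sum_v\|\mu_v\|_1^2\le16\cdot2^{-mi}\sum_Qq_Q .
\]
The triangle inequality and \eqref{eq:sizes} finish the proof.
\end{proof}

\begin{lemma}\label{lem:window}
If $q_G=p$, the window test accepts with probability at least $0.95$. If $\eta(V)\ge\eta$, it rejects with probability at least $0.95$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
The variance of $Z$ can be large when some $q_Q$ far exceeds $p_Q$, so we compare $Z$ with a better behaved quantity. Put $w_Q=\max\{p_Q,q_Q/4\}$. Let $Z_w$ be defined like $Z$ with $w$ in place of $p$, and let
\[
\chi=\E Z_w=\sum_Q(q_Q-w_Q)^2/w_Q .
\]
A cell with $w_Q\ne p_Q$ contributes $9w_Q$ to $\chi$, so $\sum_Q(w_Q-p_Q)\le\chi/9$. Since $\hat q,\hat q'\ge0$,
\begin{equation}\label{eq:compare}
Z-Z_w=\sum_Q\hat q_Q\hat q'_Q\Big(\frac1{p_Q}-\frac1{w_Q}\Big)-\sum_Q(w_Q-p_Q)\ge-\frac\chi9 .
\end{equation}
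Moreover $\sum_Qq_Q\le4\sum_Qw_Q\le4(P+\chi)$. With $H=\max\{\chi,\eta^2P\}$, Lemma~\ref{lem:cov} gives
\[
\|\Sigma\|_w\le12c\eta^2(P+\chi)\le24cH .
\]

Write $Z_w=\langle\zeta+\xi,\zeta+\xi'\rangle$, where $\zeta=(q-w)/\sqrt w$, $\xi=(\hat q-q)/\sqrt w$ and $\xi'=(\hat q'-q)/\sqrt w$ coordinatewise. Here $\|\zeta\|_2^2=\chi$. The vectors $\xi,\xi'$ are independent and centred, and their covariance $S$ has Frobenius norm $\|\Sigma\|_w$. Hence
\[
\mathrm{Var}\,Z_w=2\zeta^\top S\zeta+\|\Sigma\|_w^2\le(48c+576c^2)H^2\le H^2/200 .
\]
By Chebyshev's inequality, $|Z_w-\chi|<H/3$ with probability at least $0.95$. Assume this event.

If $q_G=p$, then $w=p$ and $\chi=0$, so $Z<\eta^2P/3$. If $\eta(V)\ge\eta$, apply Cauchy--Schwarz over the cells with $q_Q<p_Q$, on which $w_Q=p_Q$. This gives $\chi\ge\eta^2P$, so $H=\chi$. Now \eqref{eq:compare} yields $Z>5\chi/9>\eta^2P/2$.
\end{proof}

The Lipschitz property is used only to bound the number of queries.

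\begin{lemma}\label{lem:cost}
The window test can be computed exactly, for every generator, in such a way that the following holds. If $q_G=p$ and $V$ is drawn with probability $p(V)$, the expected number of queries is $O(\eta^{-2}2^{\up j})$ when $k>d$, and $O(j^3\eta^{-2}2^{\up j})$ when $k\le d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Call a cube of level $i$ \emph{live} if $G$ maps its centre to within $L2^{-i}$ of $V$. One query decides this. The image of a cube that is not live misses $V$, so everything below that cube can be discarded without changing $\hat q$. The image of a live cube lies in $V_i:=\{x:\dist(x,V)\le2L2^{-i}\}$. So the live cubes of level $i$ have total volume at most $q_G(V_i)$.

Descend from $[0,1]^m$ to level $i_0$ through live cubes, and then descend the forest through nodes that carry live cubes. Each such cube or node costs at most $2^m$ queries, one for each subcube, and a live leaf costs one query. Put $n_i=2^{mi}$ for $i<i_0$. When $q_G=p$, the expected cost for a fixed window is $O(1+\sum_{i=0}^\ell n_i\,p(V_i))$.

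We now average over $V$. For $i\le\ell$ the set $V_i$ lies in a ball of radius $O(2^{-i})$, so $p(V_i)=O(2^{-ai})$. By \eqref{eq:count}, a point belongs to $V_i$ for only $O(2^{d(\ell-i)})$ windows $V$. Therefore
\[
\E\,\frac{p(V_i)}{P}=\sum_Vp(V_i)=O(2^{d(\ell-i)}),\qquad
\E\,\frac{p(V_i)}{\sqrt P}=O(2^{(d(\ell-i)-ai)/2}),
\]
where the second bound follows from the previous two by Cauchy--Schwarz.

For $i_0\le i'\le i$ we have $\omega_{i'}\le(1+i-i')^2\omega_i$, so $n^*_{i'}=O(n^*_i)$. Thus $n_i=O(2^{mi_0}+n^*_i)$ for $i\ge i_0$, with an additional term $O(\sqrt M/(\eta^2P))$ when $i=\ell$. The average cost is consequently
\[
O\Big((\ell+1)2^{ki_0}+\eta^{-2}2^{d\ell/2}\sum_{i=i_0}^\ell\omega_i2^{(k-d)i/2}+\eta^{-2}2^{d(j-\ell)/2}\Big).
\]

If $k\ge d$, then $i_0=0$, and both $k\ell$ and $d(j-\ell)$ equal $Dj+O(1)$. The sum is $O(2^{(k-d)\ell/2})$ for $k>d$ and $O(j^3)$ for $k=d$. If $k<d$, the sum is $O(2^{(k-d)i_0/2})$. In that case \eqref{eq:levels} makes each of $ki_0$, $(d\ell+(k-d)i_0)/2$ and $d(j-\ell)/2$ equal to $\up j+O(1)$.
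\end{proof}

\begin{proof}[Proof of Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:small}]
For a given $u$, Algorithm~\ref{alg} takes $2^{O(u+1)}$ votes. A vote to which Lemma~\ref{lem:window} applies is wrong with probability $e^{-\Omega(C(u+1))}$. For large $C$, all such votes are therefore right with probability at least $0.9$. In particular, if $q_G=p$ the algorithm accepts with probability at least $0.9$.

Suppose $\W(p,q_G)\ge\veps$, and take $u$ from Lemma~\ref{lem:chain}. Then $\E\,\eta(V)\ge\delta_u$, while
\[
\eta(V)\le\frac{\delta_u}2+\sum_{g=1}^{R_u}2^{1-g}\,\mathbf 1[\eta(V)\ge2^{-g}].
\]
So $\Pr[\eta(V)\ge2^{-g}]\ge2^g\delta_u/(4R_u)$ for some $g$. The algorithm draws such a window for this $g$ with probability at least $1-e^{-3}$. Hence it rejects with probability at least $0.85$.

Finally, $2^{R_u}\le4/\delta_u$ and $R_u=O(u+1)$. By Lemma~\ref{lem:cost}, when $q_G=p$ and $k>d$ the expected number of queries is
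\[
O\Big(\sum_{u<J}\sum_{g\le R_u}\frac{R_u2^{-g}}{\delta_u}(u+1)\,4^g\,2^{\up(J-u)}\Big)
=O\Big(2^{\up J}\sum_{u<J}(u+1)^62^{(2-\up)u}\Big).
\]
For $k\le d$ there is an extra factor $J^3$. The result is $O(\veps^{-D/2})$ if $k>d$ and $D>4$, and it is $\tilde O(\veps^{-\max\{2,\up\}})$ in all cases. Stop and reject once ten times this many queries have been made. By Markov's inequality, this adds at most $0.1$ to the probability of a false rejection.
\end{proof}

\subsection{Lower Bound over the Hypercube}

We hide a table of labels inside a generator. If every label is used once, the output is exactly $p$. If labels repeat, the output is far from $p$. The generator must move continuously from one label to the next, and these transitions carry a constant fraction of the mass. We build them from quantile functions of mixtures, so that they too average to exactly the right distribution.

\paragraph{Blocks and slots}
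Let $\gamma=\min\{1/4,(L-1)/18\}$. Take positive integers $h,s,s',t$ with
\begin{equation}\label{eq:int}
h^k=ts^d,\qquad(s')^d=ts^k,
\end{equation}
and put $r=1/(hss')$. Write a seed as $(x,y)\in[0,1]^a\times[0,1]^k$. The \emph{core} of a cube is the concentric cube of half its side. Cut $[0,1]^k$ into $h^k$ equal cubes, called \emph{blocks}, and cut the core of each block into $s^k$ equal cubes, called \emph{slots}. Define
\[
\beta(y)=\gamma\min\{1,\,4h\,\dist(y,\partial\,\text{block})\},\qquad
\beta'(y)=\gamma\min\{1,\,8hs\,\dist(y,\partial\,\text{slot})\},
\]
using the block and the slot that contain $y$, with $\beta'=0$ outside the slots. Then $\beta=\gamma$ on all slots, and $\beta'=\gamma$ on their cores.

\paragraph{The generator}
Give each block a label $b\in[s]^d$ and each slot a label $b'\in[s']^d$. Let $b,b'$ be the labels at $y$. For $e\in[d]$, let $I_e$ be the $b_e$-th of $s$ equal subintervals of $[0,1]$, and let $I'_e$ be the $b'_e$-th of $s'$ equal subintervals of $I_e$. Let $\phi_{y,e}:[0,1]\to[0,1]$ be the quantile function of
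\[
\nu_{y,e}=(1-\beta)\,\calU_{[0,1]}+\beta(1-\beta')\,\calU_{I_e}+\beta\beta'\,\calU_{I'_e}.
\]
With $\{\cdot\}$ denoting the fractional part, define $G:[0,1]^m\to[0,1]^d$ by
\[
G_e(x,y)=
\begin{cases}
h^{-1}\big(\lfloor hx_e\rfloor+\phi_{y,e}(\{hx_e\})\big)&\text{if }e\le a,\\[2pt]
h^{-1}\big(\beta\min I_e+\beta'(\min I'_e-\min I_e)\big)&\text{if }e>a.
\end{cases}
\]

\begin{lemma}\label{lem:lip}
For every labelling, $G$ is $L$-Lipschitz.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
The map is continuous, because $\phi_{y,e}$ fixes $0$ and $1$, $\beta$ vanishes on block boundaries, and $\beta'$ vanishes on slot boundaries. We use the following observation. Suppose that two distribution functions agree outside an interval, differ by at most $\sigma$, and have densities at least $f$ on that interval. Then their inverses differ by at most $\sigma/f$.

Let $e\le a$. The density of $\nu_{y,e}$ is at least $1-\gamma$, so $G_e$ is $(1-\gamma)^{-1}$-Lipschitz in $x$. Outside the slots, a change of $\sigma$ in $\beta$ moves $\phi_{y,e}$ by at most $2\sigma$. Inside a slot, a change of $\sigma$ in $\beta'$ alters the distribution function only on $I_e$, and by at most $\gamma\sigma$. The density on $I_e$ is at least $\gamma(1-\gamma)s$, so $\phi_{y,e}$ moves by at most $2\sigma/s$. Since $\beta$ and $\beta'$ have Lipschitz constants $4h\gamma$ and $8hs\gamma$, the map $G_e$ is $16\gamma$-Lipschitz in $y$.

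For $e>a$, $G_e$ is $8\gamma$-Lipschitz, because $\min I'_e-\min I_e\le1/s$. Finally, $(1-\gamma)^{-1}+16\gamma\le1+18\gamma\le L$.
\end{proof}

\begin{definition}[Random Labellings]
Let $\tau\ge2$ divide $t$. Label the blocks uniformly at random, subject to each $b\in[s]^d$ being used $t$ times. The $t$ blocks with a given label form a \emph{class}. Label the slots independently in each class, in one of two ways.
\begin{itemize}
\item Under $\mathbb P_0$, use a uniformly random bijection from the $ts^k$ slots of the class to $[s']^d$.
\item Under $\mathbb P_1$, split the class uniformly at random into groups of $\tau$ blocks. Give the groups uniformly random disjoint subsets of $[s']^d$ of size $s^k$. Each block labels its slots with its group's subset, in an independent uniformly random order.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:far}
All labellings in the support of $\mathbb P_0$ generate the same distribution $p$. It is $(d,a)$-regular with $C_0=3^d$, and $p=\calU$ if $a=d$. Moreover, let $\theta=4^{-k}\gamma^{2a}$. If $\tau\ge200\cdot3^d/\theta$, then
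\[
\mathbb P_1\big[\W(p,q_G)\ge\theta\gamma r/4\big]\ge0.99 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Fix a labelling in the support of $\mathbb P_0$ and draw a uniform seed. Condition on whether $y$ lies in a slot. If it does, condition also on its position relative to that slot. If it does not, condition on its position relative to its block. This fixes $\beta$ and $\beta'$. In the first case $(b,b')$ is uniform on $[s]^d\times[s']^d$. In the second case $b$ is uniform on $[s]^d$ and $b'$ plays no role. So $q_G$ does not depend on the labelling, and we call it $p$.

Under the same conditioning, the measures $\nu_{y,e}$ for different $e$ are independent, each with mean $\calU_{[0,1]}$. Hence $\bigotimes_{e\le a}\nu_{y,e}$ has mean $\calU_{[0,1]^a}$. The integer parts $\lfloor hx_e\rfloor$ are uniform and independent of $y$ and of the fractional parts. So the marginal of $p$ on the first $a$ coordinates is uniform, which proves the first two sentences.

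For a pair $(b,b')$, let $E_{b,b'}$ be the set of $v\in[0,1]^d$ with $\{hv_e\}\in I'_e$ for $e\le a$ and $v_e=\gamma h^{-1}\min I'_e$ for $e>a$. Let $E$ be the union of these sets over the pairs that the labelling uses, and let $E^+$ be its open $\gamma r/2$-neighbourhood. A uniform $y$ lies in the core of a slot with probability $4^{-k}$, and then $G(x,y)\in E$ with probability at least $\gamma^{2a}$. Thus $q_G(E)\ge\theta$.

A point is within $\gamma r/2$ of at most $3^d$ of the sets $E_{b,b'}$, and under $\mathbb P_1$ each pair is used with probability $1/\tau$. So $\E\,p(E^+)\le3^d/\tau\le\theta/200$. By Markov's inequality, $p(E^+)\le\theta/2$ with probability at least $0.99$. In that event every coupling moves mass at least $\theta/2$ by at least $\gamma r/2$.
\end{proof}

A \emph{slot query} names a slot and returns the pair $(b,b')$ formed by its block's label and its own. We say that it \emph{touches} that block. Any evaluation of $G$ can be simulated by one slot query.

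\begin{lemma}\label{lem:birthday}
Consider an adaptive algorithm that makes at most $n$ slot queries. Suppose that under $\mathbb P_0$, with probability at least $0.9$, it touches at most $B$ blocks in every class. Then
\[
\mathbb P_1[\mathrm{accept}]\ge\mathbb P_0[\mathrm{accept}]-0.1-\frac{\tau nB}{ts^{k/2}} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:birthday}]
We may assume that no slot is queried twice. Fix the algorithm's coins. Fix a transcript that is possible under $\mathbb P_0$ and touches at most $B$ blocks in every class. It prescribes distinct pairs $(b,b')$ for a fixed set of slots, and it occurs exactly when the labelling agrees with it.

The block labels have the same law under $\mathbb P_0$ and $\mathbb P_1$. Condition on any block labels that agree with the transcript. Under both measures, the law of the slot labels is invariant under permuting $[s']^d$ separately in each class. So, given that the fixed slots receive distinct pairs, all such assignments are equally likely. Under $\mathbb P_0$ the pairs are always distinct. Hence the ratio of the transcript's probabilities under $\mathbb P_1$ and $\mathbb P_0$ is the $\mathbb P_1$-probability that the fixed slots receive distinct pairs.

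Two slots can receive the same pair only if they lie in different blocks of one group. Consider two blocks of one class, containing $n'$ and $n''$ of the fixed slots. They share a group with probability $(\tau-1)/(t-1)\le\tau/t$. If they do, a label is repeated between their fixed slots with probability at most
\[
\min\Big\{1,\frac{n'n''}{s^k}\Big\}\le\frac{\sqrt{n'n''}}{s^{k/2}}\le\frac{n'+n''}{2s^{k/2}} .
\]
Each touched block shares its class with fewer than $B$ other touched blocks. A union bound shows that the ratio is at least $1-\tau nB/(ts^{k/2})$. Sum over the accepting transcripts of this kind, and average over the coins.
\end{proof}

\begin{proof}[Proof of Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:small}]
Let $\tau$ be the least power of two with $\tau\ge200\cdot3^d/\theta$. In both cases below, $h,s,s',t$ are fixed powers of one integer $K$. Take $K$ to be the largest power of two for which $\theta\gamma r/4\ge\veps$. Then $r=\Theta(\veps)$, and $\tau$ divides $t$ once $\veps$ is small. By Lemmas~\ref{lem:lip} and~\ref{lem:far}, a tester for $\SWIT(p,\veps)$ has $\mathbb P_0[\mathrm{accept}]\ge2/3$ and $\mathbb P_1[\mathrm{accept}]\le1/3+0.01$. If it makes $n$ queries and $B$ is as in Lemma~\ref{lem:birthday}, it follows that
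\begin{equation}\label{eq:need}
nB\ge\frac{ts^{k/2}}{5\tau}.
\end{equation}

For Theorem~\ref{thm:main}, take $s=1$, $h=K^d$, $s'=K^k$ and $t=K^{dk}$. Then \eqref{eq:int} holds, $r=K^{-(d+k)}$ and $t=r^{-D}$. We may use $B=n$, and \eqref{eq:need} gives $n=\Omega(\sqrt t)=\Omega(\veps^{-D/2})$.

For Theorem~\ref{thm:small}, where $k<d$, take
\[
s=K^{2dk},\qquad h=K^{d(4d-k)},\qquad s'=K^{k(2d+k)},\qquad t=K^{dk(2d-k)} .
\]
Then \eqref{eq:int} holds, $r=K^{-(4d^2+3dk+k^2)}$, and $ts^{k/2}=s^d=r^{-\low}$. We may assume $n\le s^d$, since otherwise there is nothing to prove. Under $\mathbb P_0$, given the answers so far, the labels of the untouched blocks are a uniformly random arrangement of the remaining labels. So a newly touched block falls into a given class with conditional probability at most $t/(ts^d-n)\le2s^{-d}$. The probability that some class has $B$ touched blocks is therefore at most
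\[
s^d\binom nB(2s^{-d})^B\le\frac{s^d2^B}{B!}.
\]
This is at most $0.1$ for some $B=O(\log(1/\veps))$. Now \eqref{eq:need} gives $n=\Omega(\veps^{-\low}/\log(1/\veps))$. Finally, $D/2=2d^2k/(4d^2+4dk)$ is smaller than $\low$ because $k^2<dk$.
\end{proof}

Taking $a=d$ and $a=0$ gives the results stated in the abstract.

\begin{corollary}[Testing on the Hypercube]\label{cor:cube}
Let $d\ge8$ and $X=[0,1]^d$.
\begin{itemize}
\item For $m>2d$, testing uniformity takes $\Theta\big(\veps^{-\frac d2\cdot\frac{m-d}m}\big)$ queries.
\item For $m>d$, testing identity to the worst target takes $\Theta\big(\veps^{-\frac d2\cdot\frac m{m+d}}\big)$ queries.
\end{itemize}
For $m=2d$, respectively $m=d$, the same bounds hold up to logarithmic factors. For $d<m<2d$, respectively $m<d$, the query complexity is polynomially larger than these expressions.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
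For $a=d$ we have $k=m-d$ and $D=d(m-d)/m$. For $a=0$ we have $k=m$ and $D=dm/(m+d)$. If $k\ge d\ge8$ then $D\ge4$, with strict inequality when $k>d$. Apply Theorems~\ref{thm:main} and~\ref{thm:small}.
\end{proof}

\subsection{Lower Bound without Doubling}

Windows help because a small ball contains few cells. In the following space, a ball of radius $O(\veps)$ already contains $\Omega(\veps^{-d})$ of them.

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Let $X$ be a star, with the path metric, that has $2^{di}$ legs of length $2^{-i}$ for every $i\ge1$. It is compact. A well separated $r$-net has at most one point within $r/2$ of the centre. Its other points lie on legs of length $2^{-i}>r/2$, with at most $3\cdot2^{-i}/r$ points on each. Since $d\ge2$, the total is $O(r^{-d})$.

Let $i$ be a multiple of $m$. Use the labellings of the previous subsection with $k=m$, $s=1$, $h=2^{di/m}$, $s'=2^i$, $t=2^{di}$ and $\tau=2$. Each block has one slot, and we identify the $t$ slot labels with the legs of length $2^{-i}$. Let $G(y)$ be the point at distance $2^{-i}\beta(y)$ from the centre, on the leg assigned to the slot in the block of $y$. This map is continuous. Its Lipschitz constant is at most $4\gamma h2^{-i}\le1$, because $d\le m$.

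Under $\mathbb P_0$ every leg of length $2^{-i}$ is used once, so $q_G$ is a fixed distribution $p$. Under $\mathbb P_1$ half of these legs are unused. On the unused legs, $p$ has mass at least $2^{-m-1}$ at distance $\gamma2^{-i}$ from the centre. Hence $\W(p,q_G)\ge2^{-m-1}\gamma2^{-i}$. Choose the largest multiple $i$ of $m$ for which this bound is at least $\veps$. Lemma~\ref{lem:birthday} with $B=n$ gives $n=\Omega(\sqrt t)=\Omega(\veps^{-d/2})$.
\end{proof}

\section{Future Work}

The first open problem is the exponent for $k<d$, where the two bounds of Theorem~\ref{thm:small} differ. Our lower bound uses two layers of labels, and more layers may give more. The second is the range $D<4$. The term $\veps^{-2}$ is necessary for samples, but we do not claim that it is necessary here: with chosen seeds, a single Lipschitz integral can be estimated with $O(\veps^{-2m/(m+2)})$ queries \citep{Bak}.

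Our constants grow exponentially with $m$ and $d$, and we have not tried to optimize them. It would also be useful to know how many rounds of adaptivity the saving requires, and what happens when the target $p$ is itself available only through a generator.

\end{document}
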